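\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,url}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\SU}{SU}
\DeclareMathOperator{\diag}{diag}
\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\HB}{\mathcal H_B}
\newcommand{\EE}{\mathcal E}
\newcommand{\id}{\mathbf 1}
\newcommand{\ps}{p_{\mathrm{succ}}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\pair}[1]{\langle#1\rangle}
\newcommand{\ket}[1]{\lvert#1\rangle}
\newcommand{\bra}[1]{\langle#1\rvert}

\begin{document}

\title{Lower Bounds for Covariant Quantum Estimation by Counting Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Walter and Renes bounded from below the maximal volume of the confidence regions
that can be obtained from a finite-dimensional quantum probe, when a compact
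connected Lie group $G$ acts transitively on the parameter space $X$ and the
probe states are covariant. For $X=G$ they deduced a Heisenberg limit of order
$N^{-\dim G}$ for $N$ probe systems. We give short proofs of both theorems, for
every prior density and with no loss in the bounds. The probe state is a
positive combination of projectors, and we replace each of them by the projector
onto the span of the orbit of its range. The two theorems are two ways of
bounding the dimension of this span. No convex duality, minimax theorem,
smoothing or highest-weight theory is needed. Under the same assumptions, the
argument gives a Heisenberg limit of order $N^{-\dim X}$ on every homogeneous
space of $G$, with an explicit constant and for all $N\geq1$.
\end{abstract}

\begin{IEEEkeywords}
Covariant estimation, confidence regions, Heisenberg limit, homogeneous spaces,
compact Lie groups.
\end{IEEEkeywords}

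\section{Introduction and Summary of Results}

Many quantities that are measured with quantum probes, such as a phase, a
direction or the orientation of a frame, are imprinted on the probe by a symmetry
transformation. Different values usually produce non-orthogonal states, so some
uncertainty survives every measurement. A \emph{region estimator} expresses this
uncertainty by returning a subset of the parameter space $X$, which contains the
true value with some probability $\ps$. One would like to know how small the
largest reported volume $V_{\max}$ can be.

Walter and Renes \cite{WR} gave an answer that is independent of both the probe
state and the measurement. Let a compact connected Lie group $G$ act transitively
on $X$, with stabilizer $K$, and unitarily on a finite-dimensional Hilbert space
$\HB$. For every covariant family of probe states and every prior density $p_X$,
they showed that \cite[Theorem~12]{WR}
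\begin{equation}
\label{intro:covariant}
  \frac{V_{\max}}{\abs X}\geq\frac{\beta_{\ps}(p_X,\id_X/\abs X)}{D}.
\end{equation}
The numerator is the least relative volume that can be achieved on average by
guessing from the prior alone (see \eqref{eq:beta}). The denominator is
\begin{equation}
\label{eq:D}
  D:=\max_\mu\frac1{d_\mu}\sum_\lambda d_\lambda r^\lambda_\mu,
  \qquad r^\lambda_\mu:=\min\{m_\lambda,m^\lambda_\mu\}.
\end{equation}
Here $\lambda$ and $\mu$ label the irreducible representations $V_{G,\lambda}$ of
$G$ and $V_{K,\mu}$ of $K$, whose dimensions are $d_\lambda$ and $d_\mu$. The
multiplicity of $V_{G,\lambda}$ in $\HB$ is $m_\lambda$, and that of $V_{K,\mu}$
in $V_{G,\lambda}$ is $m^\lambda_\mu$. For $X=G$ and probes on
$\HB^{\otimes N}$, they went on to prove the \emph{Heisenberg limit}
\begin{equation}
\label{intro:heisenberg}
  \frac{V_{\max}}{\abs X}\geq C\,\beta_{\ps}(p_X,\id_X/\abs X)\,N^{-\dim X}
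\end{equation}
for large $N$, with $C>0$ depending only on the representation
\cite[Theorem~14]{WR}. We regard these two statements together as the main
result of \cite{WR}.

The proof of \eqref{intro:covariant} in \cite{WR} starts from a general bound in
terms of a classical--quantum hypothesis test. For the uniform prior, the test is
untwisted, Fan's minimax theorem is applied, and the resulting optimization is
solved using group averages and Schmidt decompositions. Other priors require
strong duality for hypothesis testing, a chain rule with smoothing, and a limit
in the smoothing parameter. Finally, \eqref{intro:heisenberg} is obtained by
estimating $D$ with highest weights and the Weyl dimension formula. We know of no
other published proof of these theorems.

\medskip

In this paper we derive both bounds from one elementary quantity. For a subspace
$W\subseteq\HB$, let $\widehat W:=\sum_{g\in G}gW$ be the span of its orbit, and
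put
\begin{equation}
\label{eq:kappa}
  \kappa:=\max_W\frac{\dim\widehat W}{\dim W},
\end{equation}
where $W$ runs over the irreducible $K$-subrepresentations of $\HB$. Because
$W\subseteq\widehat W$, all the probe states lie below a single operator of trace
at most $\kappa$. Such a probe can improve on guessing by a factor of at most
$\kappa$, whatever the prior (Lemma~\ref{lem:domination} and
Proposition~\ref{prp:kappa}).

It remains to count dimensions. A $G$-equivariant map on $\widehat W$ is
determined by its values on $W$. This gives $\kappa\leq D$, and hence
\eqref{intro:covariant} (Theorem~\ref{thm:covariant}). Alternatively,
$\widehat W$ is generated from $W$ by $\dim X$ circle subgroups acting one after
another, and on $N$ systems each of them multiplies the dimension by $O(N)$. This
gives \eqref{intro:heisenberg} without using \eqref{intro:covariant}
(Theorem~\ref{thm:heisenberg}). The second count works for every $N\geq1$ and
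every homogeneous space $X=G/K$. That extension was suggested in
\cite[Section~V-B]{WR}, where it was checked in two families of examples.

The closest earlier argument is due to Chiribella, D'Ariano, Perinotti and Sacchi
\cite{CDPS04,CDPS06}. For pure probes and $X=G$, they identified the dimension of
the span of the orbit as an upper bound on the likelihood of a correct estimate,
and computed its maximum, which is $D$ \cite[Lemma~1, Theorems~2 and~3]{CDPS06}.
Their proof optimizes over covariant measurements by Schmidt decompositions and
repeated use of the Cauchy--Schwarz inequality. Bounding a success probability by
a dominating operator is also a known device. It gives the usual short proof of
Nayak's dimension bound \cite{Nayak}, and Piani et al.\ apply it, with invariant
operators and arbitrary priors, to guessing an element of a finite group
\cite[Theorem~3]{Piani}. What we add is the observation that projectors onto
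orbit spans give \eqref{intro:covariant} exactly, for every stabilizer and prior,
together with the two counts. These use classical ideas: the first is the easy
half of Frobenius reciprocity, and the second uses canonical coordinates of the
second kind, much as ordered monomials are used in the
Poincar\'e--Birkhoff--Witt theorem. For entropic bounds in covariant estimation
see \cite{GMS,Hall}, and for more recent work on success probabilities in
metrology see \cite{Meyer}.

\paragraph*{Notation and Conventions}
We mostly keep the notation of \cite{WR}. We write $\pair{S,E}:=\tr SE$, and
$P_W$ is the orthogonal projector onto $W$. Representations are continuous and
unitary, and $\Hom_G$ denotes the space of $G$-equivariant linear maps. Besides
Tonelli's theorem and the inverse function theorem, we use the following textbook
facts (see, e.g., \cite{Knapp}). The last two enter only in
Section~\ref{sec:asymptotics}.
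\begin{enumerate}
\item A finite-dimensional representation $R$ of a group $G$ is an orthogonal sum
of irreducible ones. By Schur's lemma, an irreducible $V$ occurs in it
$\dim\Hom_G(V,R)=\dim\Hom_G(R,V)$ times.
\item The matrix coefficients of a finite-dimensional representation of a Lie
group are real-analytic.
\item The closure of a one-parameter subgroup of a compact Lie group is a torus.
\end{enumerate}

\section{Region Estimators and Dominating Operators}
\label{sec:estimators}

Let $X$ be a measure space. We write $dx$ for its measure and $\abs A$ for the
volume of $A\subseteq X$, and assume $0<\abs X<\infty$. The parameter $x$ is
drawn from a probability density $p_X=(p^x_X)$ and encoded in a state $\rho^x_B$,
which depends measurably on $x$.

A \emph{region estimator} is a POVM $M_B$ with outcomes in a measurable space $Y$
and a measurable set $\EE\subseteq X\times Y$. On outcome $y$ it reports
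$\EE_y:=\{x:(x,y)\in\EE\}$. With $\EE_x:=\{y:(x,y)\in\EE\}$, the probability that
the reported region covers the true value $x$ is
\begin{equation*}
  f(x):=\pair{\rho^x_B,M_B(\EE_x)}.
\end{equation*}
(For a constant family, the measurability of $f$ is part of Tonelli's theorem; in
general, approximate $\rho^x_B$ by simple functions.) The success probability and
the maximal volume are
\begin{equation*}
  \ps:=\int_X p^x_Xf(x)\,dx,\qquad V_{\max}:=\sup_y\abs{\EE_y}.
\end{equation*}

The prior enters our bounds through the optimal type-II error for testing $p_X$
against the uniform density,
\begin{equation}
\label{eq:beta}
  \beta_\alpha\Bigl(p_X,\frac{\id_X}{\abs X}\Bigr)
  :=\inf_\varphi\frac1{\abs X}\int_X\varphi(x)\,dx,
\end{equation}
where $\varphi\colon X\to[0,1]$ runs over the measurable functions with
$\int_Xp^x_X\varphi(x)\,dx\geq\alpha$. We abbreviate it by $\beta_\alpha(p_X)$.
For the uniform prior it equals $\alpha$.

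\begin{lem}
\label{lem:domination}
Let $S$ be a trace-class operator with $\rho^x_B\leq S$ for all $x$. Then every
region estimator satisfies
\begin{equation*}
  \frac{V_{\max}}{\abs X}\geq\frac{\beta_{\ps}(p_X)}{\tr S}.
\end{equation*}
\end{lem}
\begin{IEEEproof}
The function $f$ is admissible in \eqref{eq:beta} for $\alpha=\ps$, so
$\abs X\,\beta_{\ps}(p_X)\leq\int_Xf(x)\,dx$. The measure
$\nu:=\pair{S,M_B(\cdot)}$ on $Y$ has total mass $\tr S$, and
$f(x)\leq\nu(\EE_x)$ by assumption. Tonelli's theorem finishes the proof:
\begin{equation}
\label{eq:tonelli}
  \int_X\nu(\EE_x)\,dx=\int_Y\abs{\EE_y}\,d\nu(y)\leq V_{\max}\tr S.
\end{equation}
\end{IEEEproof}

\subsubsection*{Relation to the Hypothesis-Testing Bound}
The step \eqref{eq:tonelli} is the argument of \cite[Lemma~1]{WR}, and it needs
only $S\geq0$. For a state $S=\sigma_B$, it says that the classical--quantum test
$(M_B(\EE_x))_x$, which accepts $(p^x_X\rho^x_B)_x$ with probability $\ps$,
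accepts $\id_X/\abs X\otimes\sigma_B$ with probability at most
$V_{\max}/\abs X$. This is the general bound \cite[Theorem~2]{WR}, for which we
claim no simplification. The saving in Lemma~\ref{lem:domination} comes from
using the scalar function $f$ as the test. This separates the prior from the
probe at once, so no chain rule is required.

\section{Covariant Estimation}
\label{sec:covariant}

From now on, $G$ is a compact connected Lie group that acts smoothly and
transitively on the manifold $X$ and preserves its measure, and $\HB$ is a
finite-dimensional representation of $G$. Fix $x_0\in X$ and let $K$ be its
stabilizer. A family of states is \emph{covariant} if
$\rho^{gx}_B=g\rho^x_Bg^{-1}$ for all $g$ and $x$. In that case $\rho^{x_0}_B$
commutes with $K$. Recall the definition \eqref{eq:kappa} of $\kappa$.

\begin{prp}
\label{prp:kappa}
Every region estimator for a covariant family on $\HB$ and prior density $p_X$
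satisfies
\begin{equation*}
  \frac{V_{\max}}{\abs X}\geq\frac{\beta_{\ps}(p_X)}{\kappa}.
\end{equation*}
\end{prp}
\begin{IEEEproof}
The eigenspaces of $\rho^{x_0}_B$ are $K$-invariant. Splitting them into
irreducible $K$-subrepresentations $W_i$, with eigenvalues $q_i\geq0$, we get
\begin{equation}
\label{eq:S}
  \rho^{x_0}_B=\sum_iq_iP_{W_i}\leq\sum_iq_iP_{\widehat W_i}=:S.
\end{equation}
Since $S$ commutes with $G$, it follows that $\rho^x_B\leq S$ for all $x$.
Moreover, $\tr S\leq\kappa\sum_iq_i\dim W_i=\kappa$. Now apply
Lemma~\ref{lem:domination}.
\end{IEEEproof}

\begin{thm}[State-independent lower bound]
\label{thm:covariant}
Every region estimator for a covariant family on $\HB$ and prior density $p_X$
satisfies
\begin{equation*}
  \frac{V_{\max}}{\abs X}\geq
  \frac{\beta_{\ps}(p_X)}{\max_\mu\sum_\lambda d_\lambda r^\lambda_\mu/d_\mu}.
\end{equation*}
For $X=G$ the denominator is $\sum_\lambda d_\lambda\min\{m_\lambda,d_\lambda\}$.
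\end{thm}
\begin{IEEEproof}
We show that $\kappa\leq D$. Let $W\cong V_{K,\mu}$ be an irreducible
$K$-subrepresentation of $\HB$, and let $n_\lambda$ be the multiplicity of
$V_{G,\lambda}$ in $\widehat W$. Then $n_\lambda\leq m_\lambda$, because
$\widehat W\subseteq\HB$. A $G$-equivariant map that vanishes on $W$ vanishes on
every $gW$, so restriction is an injection
\begin{equation*}
  \Hom_G(\widehat W,V_{G,\lambda})\hookrightarrow\Hom_K(W,V_{G,\lambda}).
\end{equation*}
Comparing dimensions gives $n_\lambda\leq m^\lambda_\mu$. Hence
\begin{equation*}
  \frac{\dim\widehat W}{\dim W}=\frac1{d_\mu}\sum_\lambda d_\lambda n_\lambda
  \leq\frac1{d_\mu}\sum_\lambda d_\lambda r^\lambda_\mu\leq D,
\end{equation*}
and Proposition~\ref{prp:kappa} gives the bound. For $X=G$ the group $K$ is
trivial, so $d_\mu=1$ and $m^\lambda_\mu=d_\lambda$.
\end{IEEEproof}

This completes the proof of \eqref{intro:covariant}. In fact $\kappa=D$. We do
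not need this, but we prove it in the Appendix, where we also recover the
inf--sup formula for $D$ from \cite{WR}.

\section{Asymptotics}
\label{sec:asymptotics}

To treat many systems, we bound $\kappa$ in a second way. Let
$\mathfrak k\subseteq\mathfrak g$ be the Lie algebras of $K\subseteq G$, and let
$n:=\dim X=\dim\mathfrak g/\mathfrak k$.

\begin{lem}
\label{lem:eigenvalues}
Let $A_1,\dots,A_n\in\mathfrak g$ project to a basis of
$\mathfrak g/\mathfrak k$. If $A_j$ has $J_j$ distinct eigenvalues on $\HB$, then
$\kappa\leq J_1\cdots J_n$.
\end{lem}
\begin{IEEEproof}
Let $\Pi_{j,1},\dots,\Pi_{j,J_j}$ be the spectral projectors of $A_j$. For a
$K$-invariant subspace $W$, the space
\begin{equation*}
  W':=\sum_{a_1,\dots,a_n}\Pi_{1,a_1}\cdots\Pi_{n,a_n}W
\end{equation*}
has dimension at most $J_1\cdots J_n\dim W$. It therefore suffices to show that
$gW\subseteq W'$ for all $g\in G$. This is true for
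\begin{equation}
\label{eq:chart}
  g=e^{t_1A_1}\cdots e^{t_nA_n}k\qquad(t\in\RR^n,\ k\in K),
\end{equation}
since $kW=W$ and $e^{t_jA_j}$ acts as a linear combination of the $\Pi_{j,a}$.
The map $(t,k)\mapsto g$ has the bijective differential
$(t,Z)\mapsto\sum_jt_jA_j+Z$ at $t=0$, $k=1$, so the elements \eqref{eq:chart}
cover a neighborhood of the identity. For $v\in W$ and $u\perp W'$, the analytic
function $g\mapsto\bra ug\ket v$ vanishes on this neighborhood. As $G$ is
connected, it vanishes everywhere.
\end{IEEEproof}

Call $A\in\mathfrak g$ \emph{periodic} if $e^{2\pi A}=1$ in $G$. The periodic
elements span $\mathfrak g$: any $A$ lies in the Lie algebra of the torus
$\overline{e^{\RR A}}\cong U(1)^\ell$, and that Lie algebra is spanned by the
generators of the $\ell$ circles. We may therefore fix periodic $A_1,\dots,A_n$
that project to a basis of $\mathfrak g/\mathfrak k$. Each $A_j$ acts on $\HB$ as
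$iH_j$, where $H_j$ is Hermitian with integer eigenvalues. Let $w_j$ be the
difference between the largest and the smallest of them.

\begin{thm}[Heisenberg limit]
\label{thm:heisenberg}
For all $N\geq1$, every region estimator for a covariant family on
$\HB^{\otimes N}$ and prior density $p_X$ satisfies
\begin{equation*}
  \frac{V_{\max}}{\abs X}
  \geq\frac{\beta_{\ps}(p_X)}{\prod_{j=1}^n(Nw_j+1)}
  \geq C\,\beta_{\ps}(p_X)\,N^{-\dim X},
\end{equation*}
where $C=\prod_j(w_j+1)^{-1}$.
\end{thm}
\begin{IEEEproof}
On $\HB^{\otimes N}$, the eigenvalues of $-iA_j$ are sums of $N$ eigenvalues of
$H_j$. They are integers in an interval of length $Nw_j$, so there are at most
$Nw_j+1\leq N(w_j+1)$ of them. Apply Lemma~\ref{lem:eigenvalues} and
Proposition~\ref{prp:kappa} to the representation $\HB^{\otimes N}$.
\end{IEEEproof}

The $A_j$ are chosen once for the pair $(G,K)$, so $C$ is independent of $N$, the
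prior, the probe states and the estimator. Taking $K$ trivial gives
\cite[Theorem~14]{WR}.

\section{Examples}

\subsection{Phase Estimation}

For $X=G=U(1)$, acting by $e^{i\theta H}$, Lemma~\ref{lem:eigenvalues} bounds
$\kappa$ by the number $J$ of distinct eigenvalues of $H$. Thus
$V_{\max}/2\pi\geq\beta_{\ps}(p_X)/J$, which is \cite[Eq.~(4)]{WR}. For $N$
qubits with $H=\ket1\bra1$ on each, $J=N+1$. Counting eigenvalues is also how the
circle is treated in \cite{WR}. Lemma~\ref{lem:eigenvalues} shows that the same
count, applied once per dimension of $X$, suffices in general, even though the
generators need not commute.

\subsection{State Estimation}

Let $G=\SU(d)$ and $\HB=\CC^d$, and let $X$ be the set of density matrices with
eigenvalues $s_1,\dots,s_d$, with base point $x_0=\diag(s_1,\dots,s_d)$. Then
$\mathfrak k$ consists of the elements of $\mathfrak g$ whose $(a,b)$ entry
vanishes whenever $s_a\neq s_b$. For the $H_j$ we can take
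\begin{equation*}
  \ket a\bra b+\ket b\bra a\quad\text{and}\quad i\ket a\bra b-i\ket b\bra a,
\end{equation*}
where $a<b$ and $s_a\neq s_b$. Their eigenvalues lie in $\{-1,0,1\}$, so $iH_j$
is periodic, and $w_j=2$. For every covariant family on $(\CC^d)^{\otimes N}$,
Theorem~\ref{thm:heisenberg} gives
\begin{equation*}
  \frac{V_{\max}}{\abs X}\geq\frac{\beta_{\ps}(p_X)}{(2N+1)^{\dim X}}.
\end{equation*}
This holds for any spectrum. In \cite[Section~V-B and Appendix~C]{WR}, the same
order in $N$ was obtained for non-degenerate spectra by estimating Kostka
numbers, and for pure states by a branching rule.

\section{Conclusion}

For a compact connected Lie group and a finite-dimensional probe, both the
state-independent bound of Walter and Renes and their Heisenberg limit follow by
bounding how much a $K$-invariant subspace grows under the action of $G$. The
argument treats all prior densities and all homogeneous spaces alike. It makes no
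use of separability, and we have not addressed the shot-noise bounds of
\cite{WR}.

\appendix[The First Count Is Exact]

For states $\rho$ and $\sigma$, let $\beta_\alpha(\rho,\sigma)$ be the minimum of
$\pair{\sigma,E}$ over all $0\leq E\leq\id$ with $\pair{\rho,E}\geq\alpha$. The
identity below is the one in \cite[Corollary~10]{WR}. It is not used above. For
$X=G$, the state in its proof is the optimal state of \cite{CDPS06}.

\begin{prp}
In the setting of Section~\ref{sec:covariant} we have $\kappa=D$, and for
$\alpha\in[0,1]$,
\begin{equation*}
  \inf_\rho\sup_\sigma\beta_\alpha(\rho,\sigma)=\frac\alpha D,
\end{equation*}
where $\rho$ runs over the $K$-invariant and $\sigma$ over the $G$-invariant
states on $\HB$.
\end{prp}
\begin{IEEEproof}
Given $\rho$, form $S$ as in \eqref{eq:S} and put $\sigma=S/\tr S$. Then
$\rho\leq\kappa\sigma$, so $\beta_\alpha(\rho,\sigma)\geq\alpha/\kappa$.

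For the converse, let $\mu$ attain the maximum in \eqref{eq:D}, and write
$\HB=\bigoplus_\lambda V_{G,\lambda}\otimes\CC^{m_\lambda}$. For each $\lambda$
and $1\leq a\leq r^\lambda_\mu$, choose $K$-equivariant isometries
$T_{\lambda,a}\colon V_{K,\mu}\to V_{G,\lambda}$ with mutually orthogonal ranges,
and orthonormal vectors $\ket a\in\CC^{m_\lambda}$. Then
\begin{equation*}
  T:=\sum_{\lambda,a}\sqrt{\frac{d_\lambda}{Dd_\mu}}\;T_{\lambda,a}\otimes\ket a
\end{equation*}
is a $K$-equivariant isometry, so $P:=TT^\dagger$ is a $K$-invariant projector of
rank $d_\mu$. By Schur's lemma, averaging over $G$ removes the blocks between
different $\lambda$ and replaces an operator $Z$ on $V_{G,\lambda}$ by
$(\tr Z/d_\lambda)\id$. Since
$\tr T_{\lambda,a}T_{\lambda,b}^\dagger=d_\mu\delta_{ab}$, the average of $P$ is
\begin{equation*}
  P^G=\frac1D\sum_{\lambda,a}\id_{V_{G,\lambda}}\otimes\ket a\bra a
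  \leq\frac\id D.
\end{equation*}
For $\rho=P/d_\mu$, the test $E=\alpha P$ thus shows that
$\beta_\alpha(\rho,\sigma)\leq\alpha\pair{\sigma,P^G}\leq\alpha/D$ for every
$G$-invariant $\sigma$. The inf--sup therefore lies between $\alpha/\kappa$ and
$\alpha/D$. Taking $\alpha=1$ gives $\kappa\geq D$, and $\kappa\leq D$ was shown
in the proof of Theorem~\ref{thm:covariant}. Both claims follow.
\end{IEEEproof}

\end{document}
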